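\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\hC}{\widehat{\mathcal C}}
\newcommand{\hF}{\widehat F}
\newcommand{\be}{\mathbf e}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}

\title{How many Neurons does Agnostic Learning need?\\
A sharp Width Threshold for Gradient Descent\\ on Shallow Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the regression function satisfies a source condition, early stopped gradient descent (GD) on a two-layer network attains the rates of its neural tangent kernel (NTK), using about as many neurons as a random feature method uses features. Random features need the source condition only for the \emph{projection} of the regression function onto the closure of the kernel's function space. We determine what this weaker, agnostic assumption costs a network. For source exponent $r\ge 1/2$ and stopping time $T$, the critical width is of order $T^{\max\{2,2r\}}$, with no logarithmic gap between the upper and lower bounds. For the rate $n^{-1/2}$ this means $n$ neurons, against $\sqrt n\log n$ random features. With $\sqrt n$ neurons the excess risk can exceed $n^{-1/3-\varepsilon}$ with probability tending to one, on a problem that the linearized network solves with exponentially small error.
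\end{abstract}

{\bf Keywords:} Neural Tangent Kernel $\bullet$ Agnostic Learning $\bullet$ Lower Bounds

\section{Introduction}

Much of our statistical understanding of neural networks comes from comparing them with kernel methods. A sufficiently wide network trained by GD follows its linearization at the initial weights, and so inherits the learning rates of the NTK \cite{JGH18,COB19,NS21}. How much this explains depends on how wide the network has to be.

Nguyen and M\"ucke \cite{NM23} gave an encouraging answer for two-layer networks with smooth activations. Suppose the regression function satisfies a source condition with exponent $r\ge1/2$, and the effective dimension has exponent $b$. Their result is that $T_n\simeq n^{1/(2r+b)}$ steps of GD give excess risk $O(T_n^{-2r})$ once the width satisfies $M\gtrsim d^{5/2}\,T_n^{2r}\log^6T_n$. In the basic case $r=1/2$, $b=1$, about $\sqrt n$ neurons give the rate $n^{-1/2}$. They point out that this resembles the number of random features needed in \cite{RR17,CRR18}. The analysis has since been extended to neural operators \cite{NM24}, data-driven stopping \cite{NM26} and deep networks \cite{ZWW26}.

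The two sides of this comparison rest on different assumptions. In \cite{NM23,NM24,NM26} the regression function itself satisfies the source condition. In \cite{CD07,RR17,CRR18} only the best predictor in the reproducing kernel Hilbert space (RKHS) has to satisfy it, and the risk is measured against that predictor. We call this the \emph{agnostic} setting. For a linear method, the component of the regression function orthogonal to the RKHS acts like noise. A network responds to that component through its higher derivatives, and one might hope that this can only help. We show that it can do harm, and we find the width at which the harm disappears.

Two other lines of work are closely related. Richards and Kuzborskij \cite{RK21} and Lei, Jin and Ying \cite{LJY22} prove risk bounds without a source condition, for widths of order $T^5$ and $T^3$, respectively. Like them, we use that the negative curvature of the loss is $O(M^{-1/2})$. Boix-Adser\`a and Littwin \cite{BL23} bound the distance between a model and its linearization by $O(T/\sqrt M)$ and show that this is tight for a scalar quadratic model. The scale $M\simeq T^2$ thus already appears in their work. In their example, however, the nonlinear model learns faster than its linearization, so it gives no lower bound on the risk.

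{\bf Our contribution.}
\begin{itemize}
\item We show that $M\gtrsim T_n^{\max\{2,2r\}}$ neurons suffice in the agnostic setting, with constants independent of the dimension. For $r\ge1$ this weakens the assumption of \cite{NM23} and removes the factor $d^{5/2}\log^6T_n$.
\item We show that this order is necessary, in every dimension. The exponent $2r$ of \cite{NM23} is therefore exactly the agnostic threshold for $r\ge1$, and it is too small for every $r\in[1/2,1)$.
\item For $r\le1$ we identify the cost of finite width at confidence $1-1/n$. Up to logarithms it is $M^{-r}$, and no stopping rule avoids it.
\item For $r<2/3$ we construct an example with a polynomial loss on typical samples, for widths up to nearly $T_n^{2-r}$. The linearization of the same network solves this example.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
References & Model & Source condition on & Width $M$\\ \hline\hline
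\cite{RR17} & random features & best RKHS predictor & $O(\sqrt n\log n)$\\ \hline
\cite{NM23} & network & regression function & $O(\sqrt n\log^6 n)$\\ \hline\hline
This work & network & best RKHS predictor & $\Theta(n)$\\ \hline
\end{tabular}
\caption{Width for an excess risk of order $n^{-1/2}$ when $r=1/2$ and $b=1$. The networks are trained for $\sqrt n$ steps.}
\end{table}

{\bf Organization.} Section \ref{sec:setup} introduces the model. Section \ref{sec:main} states the results and explains the ideas behind them. The proofs are in the appendices.

{\bf Notation.} We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_{HS}$ for the Hilbert--Schmidt norm and $\preceq$ for the semidefinite order. The constants $c,C>0$ may change from line to line. They depend only on the parameters $C_\sigma,\tau,\gamma,\alpha,R,r,b,c_b$ introduced below, and in the lower bounds also on $d$. The symbols $\lesssim$ and $\simeq$ hide such constants.

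\section{Setup}\label{sec:setup}

We use the network, initialization and algorithm of \cite{NM23}.

\subsection{Two-Layer Neural Networks}

Let $(x_j,y_j)_{j\le n}$ be i.i.d.\ with law $\rho$ on $\mathbb R^d\times\mathbb R$, input marginal $\rho_X$ and regression function $g_\rho$. Put $L^2=L^2(\rho_X)$. The risk is $\cE(g)=\frac12\E(g(x)-y)^2$, and $\widehat\cE$ is its empirical version. For an even width $M$ and a fixed $\gamma\in(0,1]$, the network is
\[
g_\theta(x)=\frac1{\sqrt M}\sum_{m=1}^M a_m\,\sigma(\langle b_m,x\rangle+\gamma c_m),\qquad \theta=(a_m,b_m,c_m)_{m\le M}.
\]

\begin{assumption}[Activation Function]\label{ass:act}
The function $\sigma$ is twice differentiable. The quantities $|\sigma(0)|$, $\|\sigma'\|_\infty$, $\|\sigma''\|_\infty$ and the Lipschitz constant of $\sigma''$ are at most $C_\sigma$.
\end{assumption}

{\bf Initialization.} Fix $\tau>0$. For $m\le M/2$, draw $b^{(0)}_m=b^{(0)}_{m+M/2}$ independently and uniformly from the unit sphere, and set $a^{(0)}_m=-a^{(0)}_{m+M/2}=\tau$. All biases start at zero. Then $g_{\theta_0}=0$. With $\kappa^2=C_\sigma^2(4+2\tau^2)$ and a fixed step size $\alpha\in(0,\kappa^{-2})$, the iterates are
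\[
\theta_{t+1}=\theta_t-\alpha\nabla_\theta\widehat\cE(g_{\theta_t}).
\]
Probabilities refer to both the sample and the initialization.

\subsection{Neural Tangent Kernel}

The NTK is $K_\infty(x,x')=\E\langle\nabla g_{\theta_0}(x),\nabla g_{\theta_0}(x')\rangle$. Let $\cH_\infty$ be its RKHS and $\cL_\infty$ its integral operator on $L^2$. The closure of $\cH_\infty$ in $L^2$ is the orthogonal complement of $\ker\cL_\infty$. Accordingly, write $g_\rho=g_\cH+g_\perp$ with $g_\cH$ in this closure and $\cL_\infty g_\perp=0$. We study the excess risk
\begin{equation}\label{eq:excess}
\cR(g):=\cE(g)-\inf_{f\in\cH_\infty}\cE(f)=\tfrac12\|g-g_\cH\|_{L^2}^2-\langle g_\perp,g\rangle_{L^2}.
\end{equation}
It may be negative, so the network gets full credit for whatever it learns about $g_\perp$. When $g_\perp=0$, it is half the squared error studied in \cite{NM23}.

For this architecture, no choice of activation guarantees $g_\perp=0$.

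\begin{proposition}\label{prop:radial}
Let $\rho_X$ be supported in the unit ball and invariant under orthogonal maps. For every activation satisfying Assumption \ref{ass:act}, the radial functions in the closure of $\cH_\infty$ form a space of dimension at most three.
\end{proposition}

For inputs uniform on the ball, at least one of the functions $1,\|x\|^2,\|x\|^4,\|x\|^6$ therefore violates the source condition of \cite{NM23} for every $r>0$.

\section{Main Results}\label{sec:main}

\subsection{Assumptions and Main Results}

\begin{assumption}[Data Distribution]\label{ass:data}
Almost surely, $\|x\|\le1$ and $|y|\le1$.
\end{assumption}

\begin{assumption}[Agnostic Source Condition]\label{ass:source}
For given $r\ge1/2$ and $R>0$, we have $g_\cH=\cL_\infty^rh_\rho$ with $\|h_\rho\|_{L^2}\le R$.
\end{assumption}

\begin{assumption}[Effective Dimension]\label{ass:dim}
For given $b\in[0,1]$ and $c_b\ge\max\{2,\kappa^2\}$, we have $\tr(\cL_\infty(\cL_\infty+\lambda)^{-1})\le c_b\lambda^{-b}$ for all $\lambda>0$.
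\end{assumption}

We call $(\sigma,\rho)$ \emph{admissible} if it satisfies these four assumptions. The setting of \cite{NM23} for $r\ge1/2$ is the special case $g_\perp=0$. Since $\tr\cL_\infty\le\kappa^2$, Assumption \ref{ass:dim} holds whenever $\cL_\infty$ has rank at most two, as it does in all our examples. We put $\bar r=\max\{r,1\}$.

\medskip
{\bf A sufficient width.}

\begin{theorem}\label{thm:upper}
Let $(\sigma,\rho)$ be admissible, $T\in\mathbb N$, $\delta\in(0,1)$ and $\ell=\log(20/\delta)$. There are constants $C_0,C$, independent of $d$, such that if
\[
M\ge C_0\,\ell^4\,T^{2\bar r}\qquad\text{and}\qquad n\ge\max\{T^{2r+b},\,C_0T\log(20T/\delta)\},
\]
then with probability at least $1-\delta$,
\[
\cR(g_{\theta_T})\le C\ell^2\,T^{-2r}\qquad\text{and}\qquad\max_{t\le T}\|\theta_t-\theta_0\|\le C\ell .
\]
\end{theorem}

{\bf Lower bounds.} The two requirements $M\gtrsim T^2$ and $M\gtrsim T^{2r}$ have different causes. The first comes from a saddle point.

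\begin{theorem}\label{thm:saddle}
There is an activation $\sigma$, equal to a multiple of $z^2$ on $[-2,2]$, with the following properties.
\begin{enumerate}
\item[a)] Let $d\ge1$, $0<\nu\le M^{-1/2}$ and $N:=\nu\min\{M,n\}\ge C$. For some admissible $(\sigma,\rho)$, with probability at least $1-CN^{-1/3}$,
\[
\cR(g_{\theta_t})\ge c\,\nu^{2r}\qquad\text{for all }t\le c\,\nu^{-1}\log N .
\]
\item[b)] Let $d=1$ and $C\le M\le n^2$. For some admissible $(\sigma,\rho)$, with probability greater than $1/n$,
\[
\cR(g_{\theta_t})\ge c\,M^{-r}\qquad\text{for all }t\ge0 .
\]
\end{enumerate}
\end{theorem}

The event in b) is that the empirical distribution equals $\rho$. So for GD on the expected risk, the bound in b) holds surely. The second requirement comes from a third order bias.

\begin{theorem}\label{thm:cubic}
For every $d\ge1$ there is an admissible pair $(\sigma,\rho)$, independent of $M$ and $n$, such that with probability at least $1-C/\min\{M,n\}$,
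\[
\cR(g_{\theta_t})\ge c/M\qquad\text{for all }t\le cM .
\]
\end{theorem}

Together these results determine the number of neurons.

\begin{corollary}[Critical Width]\label{cor:width}
Let $2r+b>1$ and $T_n=\lfloor n^{1/(2r+b)}\rfloor$.
\begin{enumerate}
\item Fix $\delta\in(0,1)$. If $n$ is large and $M\ge C_0\ell^4T_n^{2\bar r}$, then every admissible pair satisfies $\cR(g_{\theta_{T_n}})\le C\ell^2n^{-\frac{2r}{2r+b}}$ with probability at least $1-\delta$.
\item Fix $d\ge1$. If $M_n/T_n\to\infty$ and $M_n/T_n^{2\bar r}\to0$, then there are admissible pairs $(\sigma,\rho_n)$ for which
\[
n^{\frac{2r}{2r+b}}\,\cR(g_{\theta_{T_n}})\to\infty\quad\text{in probability.}
\]
\item Let $r\le1$, let $n$ be large and let $C\le M\le n^2$. There is a stopping time $T=T(n,M)$ such that every admissible pair satisfies
\[
\cR(g_{\theta_T})\le C\log^6(n)\,\big(n^{-\frac{2r}{2r+b}}+M^{-r}\big)
\]
with probability at least $1-1/n$. No stopping rule guarantees an excess risk below $cM^{-r}$ at this confidence, even for $d=1$.
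\end{enumerate}
\end{corollary}

All widths allowed in \cite{NM23} satisfy $M_n/T_n\to\infty$. For comparison, ridge regression with $T_n^{1+b(2r-1)}\log n$ random features attains the rate in the agnostic setting when $r\le1$ \cite[Theorem 2]{RR17}. This is polynomially fewer than $T_n^2$ unless $r=b=1$.

\medskip
{\bf A polynomial loss on typical samples.} Our last result compares the network with its linearization $\theta\mapsto\langle\nabla g_{\theta_0}(\cdot),\theta-\theta_0\rangle$, trained on the same sample.

\begin{theorem}\label{thm:pin}
Let $1/2\le r<2/3$ and $q>2r/(2-r)$. There are a dimension $d$, an activation $\sigma$, a number $q'>0$ and, for infinitely many $M$, admissible pairs $(\sigma,\rho_M)$ with the following property. With probability tending to one as $M,n\to\infty$,
\[
\cR(g_{\theta_t})\ge M^{-q}\qquad\text{for all }t\le M,
\]
whereas $M$ steps of GD on the linearized network give excess risk at most $\exp(-M^{q'})$.
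\end{theorem}

For $r=1/2$ and $M=T=\sqrt n$, the excess risk of the network is thus at least $n^{-1/3-\varepsilon}$. Additional logarithmic factors in the width do not change this.

\medskip
{\bf Scope.} Our lower bounds use $g_\perp\neq0$, so they do not contradict \cite{NM23}. They are worst-case statements over the activations allowed there. For $r<1$ and widths between $T_n^{\max\{2-r,2r\}}$ and $T_n^2$, the loss we prove on typical samples is unbounded but at most $\log^{2r}n$. In that range we obtain a polynomial loss only at confidence $1-1/n$, and we leave open whether it can occur with constant probability.

\subsection{Outline of Proof}

Even at the critical width, we have no bound of order $T^{-r}$ on the distance between the network and its linearization. We therefore compare $\theta_T$ with a fixed parameter that is independent of the sample. Its paired neurons are displaced in opposite directions, so the second order term of the network cancels and its excess risk is $O(T^{-2r})$. (Corrections of order $1/M$ are familiar from \cite{HY20}.) The gradient at this parameter may be too large to neglect. The main step shows that any motion it causes lowers the risk.

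In all our examples $\sigma(0)=\sigma'(0)=0$ and $\rho_X$ has an atom at the origin. The NTK does not see this atom. The network does, because $g_\theta(0)=M^{-1/2}\sum_ma_m\sigma(\gamma c_m)$. The atom thus places each bias in a potential shaped like $\sigma$ near zero.
\begin{itemize}
\item A quadratic potential couples a direction needed for learning to a direction that the linearization ignores. The latter acts as a Lagrange multiplier and forbids the former. We steer GD into the resulting saddle by a shooting argument in the manner of Wa\.zewski \cite{Waz47}. Slow escape from saddles is known for general objectives \cite{DJL17}.
\item A cubic potential charges about $M^{-2}$ for the displacement of each neuron, which gives $1/M$ in total.
\item An oscillating potential pins the few neurons that are able to fit the target. This resembles the pinning of gradient flows in wiggly energies \cite{ACJ96}.
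\end{itemize}

\appendix

\section{Preliminaries}

From now on we use $w=\theta-\theta_0$ as the parameter and write $g_w$ for the network. Let $F(w)=\cE(g_w)$ and $\hF(w)=\widehat\cE(g_w)$. We denote by $w_{[m]}\in\mathbb R^{d+2}$ the block of neuron $m$ and by $\nabla_m$ the gradient in that block, and we set $\|w\|_{\max}=\max_m\|w_{[m]}\|$. Note that $\|\nabla_mg_0(x)\|\le\kappa/\sqrt M$. Define
\[
Zw=\langle\nabla g_0(\cdot),w\rangle\in L^2,\qquad \cL_M=ZZ^*,\qquad \cC=Z^*Z,\qquad \hC=\frac1n\sum_{j=1}^n\nabla g_0(x_j)\nabla g_0(x_j)^\top .
\]
The operator $\cL_M$ is an average of $M/2$ i.i.d.\ positive operators with mean $\cL_\infty$ and trace at most $\kappa^2$. In particular $\E\|Z^*g_\perp\|^2=\langle g_\perp,\cL_\infty g_\perp\rangle=0$, so
\begin{equation}\label{eq:orth}
Z^*g_\perp=0\quad\text{almost surely.}
\end{equation}
We write $\be$ for the first standard basis vector of $\mathbb R^d$ and put $\beta_m=\langle b_m^{(0)},\be\rangle$.

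\begin{proof}[Proof of Proposition \ref{prop:radial}]
Let $f\in L^2$ be radial and let $v$ be a unit vector. By invariance, $\int f\sigma(\langle v,x\rangle)\,d\rho_X$ and $\int f\sigma'(\langle v,x\rangle)\,d\rho_X$ do not depend on $v$, and
\[
\int f\sigma'(\langle v,x\rangle)\,x\,d\rho_X=v\int f\sigma'(\langle\be,x\rangle)\langle\be,x\rangle\,d\rho_X .
\]
If the three scalar integrals vanish, then $Z^*f=0$ for every initialization, so $\cL_\infty f=0$. Every four-dimensional space of radial functions therefore contains a nonzero element of $\ker\cL_\infty$.
\end{proof}

\section{Error Bounds}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $\lambda=1/(\alpha T)$, $\cC_\lambda=\cC+\lambda$ and $\hC_\lambda=\hC+\lambda$. Let $\underline r=\min\{r,1\}$, so that $\underline r+\bar r=r+1$. We use five concentration bounds, each failing with probability at most $\delta/5$. The constants $C$ below do not grow with $C_0$.

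\medskip
{\bf Step I: A comparison point.} Two applications of Proposition \ref{prop:conc}a) give, for $C_0$ large,
\[
\|\cL_M-\cL_\infty\|_{HS}\le\frac{C\ell}{\sqrt M}\le\min\Big\{\frac\lambda2,T^{-\bar r}\Big\},\qquad
\tr\big(\cL_M(\cL_\infty+\lambda)^{-1}\big)\le c_b\lambda^{-b}+\frac{C\ell T}{\sqrt M}\le CT^b .
\]
The first bound gives $\cL_M+\lambda\succeq\frac12(\cL_\infty+\lambda)$. Hence
\begin{equation}\label{eq:effdim}
\tr(\cC\cC_\lambda^{-1})=\tr\big(\cL_M(\cL_M+\lambda)^{-1}\big)\le CT^b .
\end{equation}
By \eqref{eq:power} it also gives $\|\cL_M^r-\cL_\infty^r\|\le CT^{-r}$. Define
\[
v=\cL_M^{r-1}\mathbf 1_{[\lambda,\infty)}(\cL_M)\,h_\rho,\qquad u=Z^*v .
\]
Then $\|Zu-g_\cH\|_{L^2}\le CT^{-r}$ and $\|u\|_{\max}\le\kappa\|v\|_{L^2}/\sqrt M\le CT^{\bar r-r}/\sqrt M$. The singular value decomposition of $Z$ shows that $u=\cC^{r-1/2}\zeta$ with $\|\zeta\|\le R$, so $\|u\|\le C$. Lemma \ref{lem:smooth}c) yields $\|g_u-Zu\|_\infty\le CT^{\bar r-r}/M\le CT^{-2r}$. By \eqref{eq:excess} and \eqref{eq:orth},
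\begin{equation}\label{eq:comp}
\cR(g_u)=\tfrac12\|g_u-g_\cH\|_{L^2}^2-\langle g_\perp,g_u-Zu\rangle_{L^2}\le CT^{-2r}.
\end{equation}

{\bf Step II: The sample.} Condition on the initialization, which fixes $u$. Let $k=\nabla F(u)$ and $\hat k=\nabla\hF(u)$. We have
\begin{equation}\label{eq:sample}
\|\cC_\lambda^{-1/2}(\hC-\cC)\cC_\lambda^{-1/2}\|\le\tfrac19,\qquad
\|\hC-\cC\|_{HS}\le C\ell T^{-r},\qquad
\|\cC_\lambda^{-1/2}(\hat k-k)\|\le C\ell T^{-r}.
\end{equation}
The first bound follows from Proposition \ref{prop:conc}b) with $L=T/n$. For $V$ we take $T/n$ times the matrix obtained from $\cC\cC_\lambda^{-1}$ by raising one largest eigenvalue to $1$, so that $\tr V/\|V\|\le1+T$. The other two follow from Proposition \ref{prop:conc}a) and $n\ge T^{2r+b}$. For the last one, note that $(g_u(x)-y)\,\cC_\lambda^{-1/2}\nabla g_u(x)$ has norm at most $C\sqrt T$ and second moment at most $C(T^b+T/M)$, by \eqref{eq:effdim} and Lemma \ref{lem:smooth}b).

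By \eqref{eq:orth}, $k=Z^*(g_u-g_\cH)+\int(g_u-g_\rho)(\nabla g_u-\nabla g_0)\,d\rho_X$. Since $\|\cC_\lambda^{-1/2}Z^*\|\le1$,
\begin{equation}\label{eq:khat}
\|\cC_\lambda^{-1/2}\hat k\|\le C\ell T^{-r}+C\sqrt{T/M}\le C\ell T^{-1/2}.
\end{equation}

Let $Q=I-\alpha\hC$, $\Phi_t=\alpha\sum_{j<t}Q^j$, $\Phi=\Phi_T$, and define the norm $|w|_T=\|\Phi^{-1/2}w\|$. By \eqref{eq:filter}, $\Phi^{-1}$ dominates both $\hC$ and $\lambda I$. With \eqref{eq:sample} this gives
\begin{equation}\label{eq:norms}
\cC_\lambda\preceq\tfrac98\hC_\lambda\preceq\tfrac94\Phi^{-1},\qquad
\cC\preceq\hC+\tfrac19\cC_\lambda\preceq\tfrac54\Phi^{-1},\qquad
\|w\|^2\le\alpha T\,|w|_T^2 .
\end{equation}
Moreover, for $0\le j\le T$,
\begin{equation}\label{eq:decay}
|Q^jw|_T\le C(j+1)^{-1/2}\|w\|,\qquad \|Q^ju\|\le C\ell\,(j+1)^{1/2-r}.
\end{equation}
The first bound follows from \eqref{eq:filter}. For the second, put $s=r-1/2$. If $r\le1$, then $\|\hC_\lambda^{-s}\cC^s\|\le C$ by the L\"owner--Heinz inequality. If $r>1$, then $\|\cC^s-\hC^s\|\le C\ell T^{-s}$ by \eqref{eq:power} and \eqref{eq:sample}. In both cases the claim follows from $u=\cC^s\zeta$ and \eqref{eq:filter}.

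\medskip
{\bf Step III: The iterates.} Put $\Delta_t=w_t-u$ and $\xi_t=\nabla\hF(w_t)-\hat k-\hC\Delta_t$. Then
\begin{equation}\label{eq:rec}
\Delta_t=-Q^tu-\Phi_t\hat k-\alpha\sum_{j<t}Q^{t-1-j}\xi_j .
\end{equation}
Let $\Gamma=|\Phi\hat k|_T$. By \eqref{eq:khat} and \eqref{eq:norms}, $\Gamma\le C\ell T^{-1/2}$ and $\|\Phi_t\hat k\|\le\|\Phi\hat k\|\le\sqrt{\alpha T}\,\Gamma$ for $t\le T$.

Let $B=C_1\ell\ge\max\{1,\|u\|\}$, with $C_1$ fixed below. On the ball $\|w\|\le B$, Lemma \ref{lem:smooth}b) gives
\begin{equation}\label{eq:hess}
\|\nabla^2\hF(w)-\hC\|\le\epsilon T^{-\bar r},\qquad\|\nabla^2F(w)-\cC\|\le\epsilon T^{-\bar r}.
\end{equation}
Here $\epsilon\le\min\{1,1/(4\alpha)\}$ can be made as small as we like by taking $C_0$ large in terms of $C_1$.

Suppose that $t\le T$ and $\|w_j\|\le B$ for all $j<t$. Then $\|\xi_j\|\le\epsilon T^{-\bar r}\|\Delta_j\|$ for these $j$. Put $S=\alpha\epsilon T^{-\bar r}\sum_{j<t}\|\Delta_j\|$. Equation \eqref{eq:rec} gives
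\[
\|\Delta_j\|\le\|Q^ju\|+\sqrt{\alpha T}\,\Gamma+S\qquad(j\le t).
\]
Sum this over $j<t$ and use $\sum_{j<T}\|Q^ju\|\le C\ell T^{3/2-\underline r}$. We obtain $S\le C\ell T^{1/2-r}+\frac14(\sqrt{\alpha T}\,\Gamma+S)$, and therefore
\begin{equation}\label{eq:delta}
\|\Delta_t\|\le C\ell\,(t+1)^{1/2-\underline r}+C\sqrt T\,(\ell T^{-r}+\Gamma)\le C\ell .
\end{equation}
These constants do not depend on $C_1$. For $C_1$ large we conclude that $\|w_t\|\le B$. By induction, this bound and \eqref{eq:delta} hold for all $t\le T$, which proves the claim on the weights.

Now let $D=\Delta_T+\Phi\hat k$. Splitting $Q^T$ into two halves in \eqref{eq:decay} gives $|Q^Tu|_T\le C\ell T^{-r}$. Since $\sum_{j<T}(T-j)^{-1/2}(j+1)^{1/2-\underline r}\le CT^{1-\underline r}$, we get from \eqref{eq:rec} and \eqref{eq:delta} that
\[
|D|_T\le C\ell T^{-r}+C\epsilon T^{-\bar r}\sum_{j<T}\frac{\|\Delta_j\|}{\sqrt{T-j}}\le C\ell T^{-r}+C\epsilon\,\Gamma .
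\]
As $\Gamma\le|D|_T+|\Delta_T|_T$, for $\epsilon$ small this yields
\begin{equation}\label{eq:D}
|D|_T\le C\ell T^{-r}+\tfrac18|\Delta_T|_T .
\end{equation}

{\bf Step IV: Moving away from $u$ lowers the risk.} Write $\Delta=\Delta_T$. By Taylor's theorem, \eqref{eq:hess} and \eqref{eq:norms},
\[
F(w_T)-F(u)\le\langle k,\Delta\rangle+\big(\tfrac58+\tfrac18\big)|\Delta|_T^2 .
\]
The definition of $D$ says that $\hat k=\Phi^{-1}(D-\Delta)$. So by \eqref{eq:sample} and \eqref{eq:D},
\[
\langle k,\Delta\rangle\le\langle k-\hat k,\Delta\rangle+|D|_T|\Delta|_T-|\Delta|_T^2\le C\ell T^{-r}|\Delta|_T-\tfrac78|\Delta|_T^2 .
\]
Hence $F(w_T)-F(u)\le C\ell T^{-r}|\Delta|_T-\frac18|\Delta|_T^2\le C\ell^2T^{-2r}$. Adding \eqref{eq:comp} finishes the proof.
\end{proof}

\section{Proof: The network gets stuck}

Throughout, $\varsigma>0$ is a constant small enough for Assumption \ref{ass:act} to hold.

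\subsection{A Saddle Point}

\begin{proof}[Proof of Theorem \ref{thm:saddle}]
Let $\sigma$ be smooth, even and compactly supported, with $\sigma(z)=\varsigma z^2$ on $[-2,2]$.

\medskip
{\bf Step I: The distribution.} For $x\in[-1,1]$, differentiation gives
\[
Zw(x\be)=\hat A_1\langle w,E_1\rangle\,x^2+\hat A_2\langle w,E_2\rangle\,x .
\]
Here $E_1$ is a unit vector with zero bias coordinates, $E_2$ is the unit vector in the bias coordinates proportional to $(a_m^{(0)}\beta_m)_m$, and
\[
\hat A_1^2=\frac{\varsigma^2}M\sum_m(\beta_m^4+4\tau^2\beta_m^2),\qquad \hat A_2^2=\frac{4\varsigma^2\gamma^2\tau^2}M\sum_m\beta_m^2 .
\]
Let $E_3$ be the unit vector in the bias coordinates proportional to $(\beta_m)_m$. The pairing of the neurons makes $E_1,E_2,E_3$ orthonormal. With $A_i=(\E\hat A_i^2)^{1/2}$ we have $K_\infty(x\be,x'\be)=A_1^2x^2x'^2+A_2^2xx'$.

Put $\eta=\eta_0\nu^{r-1/2}$ and $y_\pm=A_1\vartheta\pm A_2$. The parameter $\vartheta$ lies in $[\vartheta_*-1,\vartheta_*+1]$, where $\vartheta_*$ is a constant defined in Step III. Let $\rho$ give mass
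\[
p_+=2\nu\ \text{ to }(\be,\eta y_+),\qquad p_-=\nu\ \text{ to }(-\be,\eta y_-),\qquad p_0=1-3\nu\ \text{ to }(0,\nu\sqrt M).
\]
The range of $\cL_\infty$ consists of the functions vanishing at the origin, and its two nonzero eigenvalues are at least $c\nu$. Also $\|g_\cH\|_{L^2}\le C\eta\sqrt\nu=C\eta_0\nu^r$. Hence the pair is admissible for a small constant $\eta_0\in(0,1]$.

\medskip
{\bf Step II: Rescaling.} Let $\hat p_\pm,\hat p_0$ be the empirical frequencies. Write $w=\eta X$ and define
\[
\Psi(X)=\frac12\sum_\pm\frac{\hat p_\pm}\nu\Big(\frac{g_{\eta X}(\pm\be)}\eta-y_\pm\Big)^2-\hat p_0P(X)+\frac{\hat p_0\eta^2}{2M\nu}P(X)^2,\qquad P(X)=\frac{\sqrt M}{\eta^2}\,g_{\eta X}(0).
\]
Then $\hF(\eta X)$ equals $\nu\eta^2\Psi(X)$ plus a constant, so GD reads
\[
X_{t+1}=X_t-\alpha\nu\nabla\Psi(X_t),\qquad X_0=0 .
\]
If $\Psi_\rho$ denotes $\Psi$ with $p$ in place of $\hat p$, then $\cR(g_{\eta X})=\eta_0^2\nu^{2r}\Psi_\rho(X)$. It thus suffices to show $\Psi_\rho(X_t)\ge A_2^2$.

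Let $X^a_m,X^c_m$ be the output and bias coordinates of $X$, and let $X^i=\langle X,E_i\rangle$. For $\|X\|_{\max}\le1/2$ we have $P(X)=\varsigma\gamma^2\sum_m(a_m^{(0)}+\eta X^a_m)(X^c_m)^2$. We compare $\Psi$ with the quadratic function
\[
\Psi_0(X)=\frac12\sum_\pm\frac{p_\pm}\nu\big(A_1X^1\pm A_2X^2-y_\pm\big)^2-\varsigma\gamma^2\sum_ma_m^{(0)}(X^c_m)^2 ,
\]
whose Hessian has norm at most $C$. Suppose that $M^{-1/2}$, $(M\nu)^{-1}$, $|\hat p_\pm-p_\pm|/\nu$ and $|\hat A_i-A_i|$ are all at most $\varepsilon\le1$. Fix $K$, and let $\|X\|\le K$ and $\|X\|_{\max}\le1/2$. Lemma \ref{lem:smooth}a) and the formula for $P$ give, for $j=0,1,2$,
\begin{equation}\label{eq:close}
\|\nabla^j(\Psi-\Psi_0)(X)\|\le C_K(\varepsilon+\|X\|_{\max}),\qquad \|\nabla_m\Psi(X)\|\le C_K(M^{-1/2}+\|X_{[m]}\|).
\end{equation}
The same bounds hold for $\Psi_\rho$.

\medskip
{\bf Step III: The quadratic model.} Multiplying the bias coordinates by the signs of $a_m^{(0)}$ exchanges $E_2$ and $E_3$. Hence GD for $\Psi_0$ stays in the span of $E_1,E_2,E_3$. On this span, with $\mu=2\varsigma\gamma^2\tau$,
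\[
\Psi_0=\frac12\begin{pmatrix}X^1-\vartheta\\X^2-1\end{pmatrix}^{\!\top}\!S\begin{pmatrix}X^1-\vartheta\\X^2-1\end{pmatrix}-\mu X^2X^3,\qquad S=\begin{pmatrix}3A_1^2&A_1A_2\\A_1A_2&3A_2^2\end{pmatrix}.
\]
The Hessian $H$ has determinant $-\mu^2S_{11}<0$, and $S$ is positive definite. So $H$ has two positive eigenvalues and one negative eigenvalue $-\omega_-$, with unit eigenvector $\mathbf v$. At the unique critical point $X_*$ we have $X^2=0$, and $X^1$ minimizes $\Psi_0$. For every $\vartheta$ this gives
\begin{equation}\label{eq:crit}
\Psi_0(X_*)=\frac{\det S}{2S_{11}}=\frac43A_2^2 .
\end{equation}
We have $\mathbf v_1\ne0$. Otherwise the first row of $H\mathbf v=-\omega_-\mathbf v$ would give $\mathbf v_2=0$, and the third row $\mathbf v_3=0$. The affine map $\vartheta\mapsto\langle\nabla\Psi_0(0),\mathbf v\rangle$ has slope $-(H\mathbf v)_1=\omega_-\mathbf v_1\neq0$. We let $\vartheta_*$ be its zero.

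Let $\bar X_t$ be the GD iterates for $\Psi_0$ with $\vartheta=\vartheta_*$ and step size $\alpha\nu$. Then $\bar X_t-X_*$ is orthogonal to $\mathbf v$ for all $t$. For $M$ large it follows that $\|\bar X_t\|\le2\|X_*\|$ and $\Psi_0(\bar X_t)\ge\frac43A_2^2$.

\medskip
{\bf Step IV: Proof of a).} Take $\vartheta=\vartheta_*$, $K=2\|X_*\|+1$ and $\varepsilon=N^{-1/3}$. Note that $M^{-1/2}\le1/N=\varepsilon^3$. By Chebyshev's inequality, the conditions for \eqref{eq:close} hold with probability at least $1-C\varepsilon$. As long as all earlier iterates satisfy $\|X\|\le K$ and $\|X\|_{\max}\le\varepsilon$, the discrete Gr\"onwall inequality gives
\[
\|X_t-\bar X_t\|\le\varepsilon e^{C\nu t},\qquad\|X_t\|_{\max}\le M^{-1/2}e^{C\nu t}.
\]
For $t\le c\nu^{-1}\log N$ we have $e^{C\nu t}\le\varepsilon^{-1/2}$, so both conditions persist. Hence $\Psi_\rho(X_t)\ge\Psi_0(\bar X_t)-C\sqrt\varepsilon\ge A_2^2$ for $N$ large.

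\medskip
{\bf Step V: Proof of b).} Take $\nu=\lfloor n/\sqrt M\rfloor/n\in[\frac12M^{-1/2},M^{-1/2}]$. By Stirling's formula, the event $\hat p=p$ has probability at least $c/(n\nu)$, which exceeds $1/n$ for $M$ large. We work on this event, where $\Psi=\Psi_\rho$.

Since $d=1$, we have $\beta_m=\pm1$ and $\hat A_i=A_i$. As $\sigma$ is even, $(a_m,\beta_mb_m,\beta_mc_m)$ depends at all times only on the sign of $a_m^{(0)}$. Thus $X_t$ stays in a six-dimensional space $V$ containing $E_1,E_2,E_3$. In these six coordinates the dynamics does not depend on the initialization. Near the initial point the network is
\[
\tfrac12\varsigma\sqrt M\,(\mathsf a_1\mathsf l_1^2+\mathsf a_2\mathsf l_2^2),
\]
with scalars $\mathsf a_i$ and affine functions $\mathsf l_i$. Initially $\mathsf a_1=-\mathsf a_2=\tau$ and $\mathsf l_1(x)=\mathsf l_2(x)=x$.

Let $V_K$ be the ball of radius $K$ in $V$, with $K$ fixed below, and take $M$ large in terms of $K$. On $V_K$ the six coordinates are within $O(M^{-1/2})$ of their initial values, and the first bound in \eqref{eq:close} is $O(M^{-1/2})$. On $V$ the function $\Psi_0$ depends only on $X^1,X^2,X^3$. So its Hessian is $H$, extended by zero on a three-dimensional kernel.

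The three infinitesimal motions
\[
(\dot{\mathsf a}_i,\dot{\mathsf l}_i)=(-2\mathsf a_i,\mathsf l_i)\quad(i=1,2),\qquad(\dot{\mathsf l}_1,\dot{\mathsf l}_2)=(-\mathsf a_2\mathsf l_2,\ \mathsf a_1\mathsf l_1)
\]
leave the network unchanged, so they are orthogonal to $\nabla\Psi$. At $X=0$ they are independent, have zero bias coordinates and are orthogonal to $E_1$. They therefore span the kernel of $H$. On $V_K$ they change by $O(M^{-1/2})$. Hence the kernel component of $\nabla\Psi(X)$ is $O(M^{-1/2}\|\nabla\Psi(X)\|)$ on $V_K$.

Put $G_t=\nabla\Psi(X_t)$ and $z_t=\langle G_t,\mathbf v\rangle$. Let $s_t=c_0\|G_t^+\|$, where $G_t^+$ is the component of $G_t$ in the positive eigenspace of $H$. Since $G_0=\nabla\Psi_0(0)$, the number $z_0$ has opposite signs at $\vartheta=\vartheta_*\pm1$. Fix $c_0\in(0,1]$ so small that $|z_0|>s_0$ at both endpoints. If $X_t\in V_K$, then $\|G_t\|\le2(s_t/c_0+|z_t|)$. If also $X_{t+1}\in V_K$, then
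\[
G_{t+1}=(I-\alpha\nu H)G_t+O(\nu M^{-1/2}\|G_t\|).
\]
Let $2\omega$ be the smallest modulus of a nonzero eigenvalue of $H$. For such a step we obtain
\begin{align}
|z_t|\le s_t\quad&\Longrightarrow\quad s_{t+1}\le(1-\alpha\nu\omega)s_t,\label{eq:cone1}\\
\pm z_t>s_t\quad&\Longrightarrow\quad\pm z_{t+1}>|z_t|>s_{t+1}.\label{eq:cone2}
\end{align}
Let $t^*(\vartheta)$ be the first time with $|z_t|>s_t$. By \eqref{eq:cone1} and induction, the path up to time $t^*$ has length
\[
\sum_{t<t^*}\alpha\nu\|G_t\|\le\frac{4\alpha\nu}{c_0}\sum_{t<t^*}s_t\le\frac{4\|G_0\|}\omega\le K-1,
\]
where we now fix $K=1+4\max_\vartheta\|G_0\|/\omega$.

Let $U_\pm$ be the set of $\vartheta$ with $t^*<\infty$ and $\pm z_{t^*}>0$. These sets are disjoint, and each contains one endpoint. They are also relatively open. Indeed, let $\vartheta\in U_+$. For nearby parameters the iterates up to time $t^*(\vartheta)$ lie in $V_K$, and $z>s$ at that time. By \eqref{eq:cone2}, they cannot have satisfied $-z>s$ earlier. The same argument applies to $U_-$.

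Since the interval is connected, some $\vartheta$ has $t^*=\infty$, and we choose it. Then $X_t$ converges in $V_K$ to a critical point $X_\infty$ of $\Psi$. By \eqref{eq:close}, $\|\nabla\Psi_0(X_\infty)\|=O(M^{-1/2})$, so \eqref{eq:crit} gives $\Psi(X_\infty)\ge A_2^2$. Finally, $\alpha\nu\|\nabla^2\Psi\|\le1$ on $V_K$, so $\Psi(X_t)$ is nonincreasing. Hence $\Psi(X_t)\ge A_2^2$ for all $t$.
\end{proof}

\subsection{A Third Order Bias}

\begin{proof}[Proof of Theorem \ref{thm:cubic}]
We may assume that $M$ is large. Let $\sigma$ be smooth and compactly supported, with $\sigma(z)=\varsigma z^3$ on $[-2,2]$. Let $\rho$ give mass $1/2$ to each of $(0,-1)$ and $(\be,y_0)$. The range of $\cL_\infty$ is spanned by the indicator of $\be$, so the pair is admissible for a small constant $y_0>0$. Moreover,
\[
\cR(g)=\tfrac14(y_0-g(\be))^2+\tfrac14g(0)^2+\tfrac12g(0).
\]
This settles $t=0$. For $t\ge1$ we show that $g_{w_t}(0)\ge c/M$.

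With the stated probability, the frequency $\hat p$ of $\be$ lies in $[1/3,2/3]$ and $M^{-1}\sum_m\beta_m^6\ge c$. Then $\omega:=\alpha\hat p\|\nabla g_0(\be)\|^2\in[c,2/3]$. Put $\xi_j=y_0-g_{w_j}(\be)$. Suppose that $\|w_j\|_{\max}\le B/\sqrt M$ for all $j<t$, where $B\geq1$ is a constant and $M$ is large in terms of $B$. For these $j$ we have $|\xi_j|\le CB$, $|g_{w_j}(0)|\le1$ and $\|\nabla_mg_{w_j}(0)\|\le CB^2M^{-3/2}$. With Lemma \ref{lem:smooth}a) this gives
\begin{equation}\label{eq:cubicstep}
(w_{j+1}-w_j)_{[m]}=\alpha\hat p\,\xi_j\big(\nabla_mg_0(\be)+O(B/M)\big)+O(B^2M^{-3/2}).
\end{equation}
By the mean value theorem, $\xi_{j+1}=(1-\omega+O(B/\sqrt M))\,\xi_j+O(B^2/M)$. Hence
\[
-CB^2/M\le\xi_j\le(1-c)^j+CB^2/M .
\]
Summing \eqref{eq:cubicstep} gives $\|w_t\|_{\max}\le C_2(1+B^2t/M)/\sqrt M$, with $C_2\geq1$ independent of $B$. For $B=2C_2$, the induction continues for all $t\le M/B^2$.

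Now let $1\le t\le c_1M$ with $c_1$ small. Then $\sum_{j<t}\xi_j\ge y_0/2$ and $\sum_{j<t}|\xi_j|\le C$. The bias coordinate of $\nabla_mg_0(\be)$ is $3\varsigma\gamma a_m^{(0)}\beta_m^2/\sqrt M$, and $a_m=a_m^{(0)}+O(M^{-1/2})$. So at time $t$, \eqref{eq:cubicstep} gives
\[
\sqrt M\operatorname{sgn}(a_m)\,c_m\ge c\beta_m^2-C(c_1+M^{-1/2}).
\]
For $c_1$ small enough we conclude that
\[
g_{w_t}(0)=\frac{\varsigma\gamma^3}{\sqrt M}\sum_ma_mc_m^3\ge\frac1{M^2}\sum_m\Big(c\beta_m^6-C(c_1+M^{-1/2})^3\Big)\ge\frac cM .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:width}]
1. Since $2r+b>1$, we have $n\ge C_0T_n\log(20T_n/\delta)$ for large $n$. Apply Theorem \ref{thm:upper}.

2. For $r>1$, apply Theorem \ref{thm:cubic}. For $r\le1$, choose $\Lambda_n\to\infty$ so slowly that $\Lambda_n\le T_n/\sqrt{M_n}$ and $\Lambda_n\le c\log(\min\{M_n,n\}/T_n)$. Theorem \ref{thm:saddle}a) with $\nu=\Lambda_n/T_n$ then covers $t=T_n$ and gives $T_n^{2r}\cR(g_{\theta_{T_n}})\ge c\Lambda_n^{2r}$ with probability tending to one.

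3. Apply Theorem \ref{thm:upper} with $\delta=1/n$ and $T=\min\{T_n,\lfloor(M/(C_0\ell^4))^{1/2}\rfloor\}$. If this number is zero, use $\cR(0)\le1/2$ instead. The lower bound is Theorem \ref{thm:saddle}b), which holds for all $t$ simultaneously.
\end{proof}

\subsection{Pinned Neurons}

\begin{proof}[Proof of Theorem \ref{thm:pin}]
Fix $d\ge12$ with $2r/(2-r-\frac6{d+7})<q$.

\medskip
{\bf Step I: The activation.} Let $\chi$ be an odd function that satisfies Assumption \ref{ass:act}, vanishes unless $1\le|z|\le4$, and equals $\varsigma(z-1)^3$ on $[1,2]$. Put
\[
\sigma(z)=\sum_{j\ge1}s_j^3\,\chi(z/s_j),\qquad s_1=\tfrac12,\quad s_{j+1}<s_j/4 .
\]
The supports are disjoint. So $\sigma$ is odd and satisfies Assumption \ref{ass:act}, and $\sigma,\sigma',\sigma''$ vanish at $0$ and at $\pm s_j$.

We choose the scales two at a time. Given $s=s_{2k-1}$ and a small $h=h_0>0$, put
\[
\mu=h^{(d-1)/2},\qquad\lambda=\mu h^4,\qquad\epsilon=\epsilon_0\lambda^r,\qquad h_i=\Lambda\sqrt\epsilon\,h_{i-1}\quad(i=1,2).
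\]
The constants $\epsilon_0\le1$ and $\Lambda$ are fixed below. Set $s_{2k}=h_1$ and $s_{2k+1}=h_2$, and let $M$ be an even integer nearest to $\epsilon h^3/\lambda^2$. In this proof constants may depend on $s$, but not on $h$ or on the later scales, and $o(\cdot)$ refers to $h\to0$. Using $\epsilon^2\le\lambda$ and $r<2/3$, we find
\begin{equation}\label{eq:scales}
\sqrt M\mu h^3\le C\sqrt{\epsilon h},\qquad h_1^4=o(\mu h^3),\qquad\sqrt M\epsilon h_1=o(1),\qquad M\mu\to\infty,\qquad Mh_1\to\infty .
\end{equation}

{\bf Step II: The distribution.} Let $x_*=(s+2h)\be$. Give mass $1/2$ to $(0,1)$ and mass $1/4$ to each of $(\pm x_*,\epsilon)$. Write $z_m=\langle b_m,x_*\rangle$ and $v_m=\gamma c_m$, and define
\[
J_1=\{m:|z_m^{(0)}|\ge s\},\qquad J_1'=\{m:|z_m^{(0)}|\ge s+h\},\qquad J_2=\{m:|z_m^{(0)}|\le4h_1\}.
\]
A neuron outside $J_1\cup J_2$ has zero output and zero gradient at all three atoms, so it never moves. Membership in $J_1$, and likewise in $J_1'$, has probability of order $\mu$, the measure of a spherical cap of height of order $h$. Membership in $J_2$ has probability of order $h_1$. By Chebyshev's inequality, with probability $1-o(1)$,
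\[
|J_1|\le CM\mu,\qquad|J_1'|\ge cM\mu,\qquad|J_2|\le CMh_1 .
\]
The frequencies $\hat p_0,\hat p_\pm$ are at least $1/5$ with probability tending to one as $n\to\infty$, uniformly in $k$ and $h$. We work on these two events.

The kernel vanishes at the origin. Since $\sigma$ is odd, the indicator of $\{\pm x_*\}$ is an eigenfunction of $\cL_\infty$ with eigenvalue $\frac12\tau^2\gamma^2\E\sigma'(z_1^{(0)})^2\ge c\lambda$. Thus $g_\cH$ is $\epsilon$ times this indicator, and the pair is admissible for $\epsilon_0$ small. With $\xi_\pm=\epsilon-g(\pm x_*)$,
\begin{equation}\label{eq:pinrisk}
\cR(g)=\tfrac18(\xi_+^2+\xi_-^2)+\tfrac14g(0)^2-\tfrac12g(0).
\end{equation}

{\bf Step III: A region of large risk.} Let $\mathcal B$ be the convex set of parameters satisfying
\[
|a_m-a_m^{(0)}|\le\tau/2,\qquad|z_m-z_m^{(0)}|\le h_{i-1}/2,\qquad|v_m|\le4h_i\qquad(m\in J_i,\ i=1,2),
\]
with all other coordinates at their initial values. On $\mathcal B$, for $m\in J_i$, the points $z_m\pm v_m$ are within $6h_{i-1}$ of one common zero of $\sigma,\sigma',\sigma''$. So $|\sigma^{(j)}|\le Ch_{i-1}^{3-j}$ between them, for $j\le2$. Likewise $|\sigma^{(j)}(v_m)|\le Ch_i^{3-j}$. By \eqref{eq:scales},
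\[
\Sigma:=M^{-1/2}\big(|J_1|h_0^3+|J_2|h_1^3\big)\le C\sqrt{\epsilon h}.
\]
Oddness gives $g(x_*)+g(-x_*)=M^{-1/2}\sum_ma_m[\sigma(z_m+v_m)-\sigma(z_m-v_m)]$. Hence, on $\mathcal B$,
\begin{equation}\label{eq:box}
|g(\pm x_*)|\le C\Sigma,\qquad|g(x_*)+g(-x_*)|\le C\Lambda\sqrt\epsilon\,\Sigma=o(\epsilon),\qquad|g(0)|\le C\Lambda^3\epsilon^{3/2}\Sigma=o(\epsilon^2).
\end{equation}
With \eqref{eq:pinrisk} this shows that $\cR(g)\ge\epsilon^2/5$ on $\mathcal B$ for $h$ small.

\medskip
{\bf Step IV: GD stays in $\mathcal B$.} Suppose that $w_0,\dots,w_t\in\mathcal B$ with $t<M$. On $\mathcal B$ we have $\|\nabla g\|\le Ch^2$ at all three atoms, so $\|\nabla^2\hF\|=o(1)$ by Lemma \ref{lem:smooth}a). Each step so far has therefore lowered $\hF$ by at least $\frac\alpha2\|\nabla\hF(w_j)\|^2$. By \eqref{eq:box}, the contribution of the origin to $\hF$ changes by only $o(\epsilon^2)$. Consequently
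\begin{equation}\label{eq:energy}
|\xi_\pm|\le3\epsilon\ \text{ up to time }t,\qquad\sum_{j<t}\|\nabla\hF(w_j)\|^2\le C\epsilon^2 .
\end{equation}

\emph{The biases.} For $m\in J_i$, one step changes $v_m$ by
\[
\frac{\alpha\gamma^2a_m}{\sqrt M}\Big[\hat p_0(1-g(0))\,\sigma'(v_m)+\sum_\pm\hat p_\pm\xi_\pm\,\sigma'(z_m\pm v_m)\Big].
\]
The last sum is at most $C'\epsilon h_{i-1}^2=C'h_i^2/\Lambda^2$ in modulus, with $C'$ independent of $\Lambda$. The function $\chi'$ is even and takes both signs on $[1,4]$. Fix $\Lambda$ large. Then each of $[h_i,4h_i]$ and $[-4h_i,-h_i]$ contains an interval of length $ch_i$ on which the first term dominates and the step points towards zero. These intervals depend only on $i$ and on the sign of $a_m$, which is constant on $\mathcal B$. A step has length $O(h_i^2)=o(h_i)$, so $v_m$ cannot cross them. Hence $|v_m|\le4h_i$ at time $t+1$.

\emph{The other weights in $J_2$.} One step changes $a_m$ and $z_m$ by at most $C\epsilon h_1^2/\sqrt M$. Over at most $M$ steps this adds up to $o(h_1)$, by \eqref{eq:scales}.

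\emph{The other weights in $J_1$.} Let $\zeta=\hat p_+\xi_+-\hat p_-\xi_-$. Expanding in $v_m$ and using $h_1^3=\Lambda^2\epsilon h^2h_1$, we obtain
\[
-\sqrt M\,\partial_{a_m}\hF=\zeta\sigma(z_m)+O(\epsilon h^2h_1),\qquad
-\sqrt M\,\nabla_{b_m}\hF=a_m\big(\zeta\sigma'(z_m)+O(\epsilon hh_1)\big)x_* .
\]
For $m\in J_1'$ we have $\sigma'(z_m)\ge ch^2$. Squaring the second identity and averaging over $J_1'$ gives
\[
h^2|\zeta|\le C\mu^{-1/2}\|\nabla\hF\|+C\epsilon hh_1 .
\]
For any $m\in J_1$, one step changes $a_m$ and $z_m$ by at most $C(h^2|\zeta|+\epsilon hh_1)/\sqrt M$. By \eqref{eq:energy} and the Cauchy--Schwarz inequality, the first $t$ steps change them by at most
\[
C\epsilon\mu^{-1/2}+C\sqrt M\epsilon hh_1\le Ch^2+o(h).
\]
The next step adds $O(\epsilon)=o(h)$. Thus $w_{t+1}\in\mathcal B$, and by induction $w_t\in\mathcal B$ for all $t\le M$.

\medskip
{\bf Step V: Conclusion.} The Gram matrix of $\nabla g_0(\pm x_*)$ has eigenvectors $(1,1)$ and $(1,-1)$. Both eigenvalues are at least $cM^{-1}\sum_m\sigma'(z_m^{(0)})^2\ge c\lambda$. The linearized network vanishes at the origin, and each step multiplies the empirical norm of its residual on $\{\pm x_*\}$ by at most $1-c\lambda$. After $M$ steps its excess risk is at most $Ce^{-c\lambda M}$.

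Finally, $M\simeq\lambda^{-(2-r-6/(d+7))}$ and $2-r-\frac6{d+7}>1$. For small $h$ we therefore have $\epsilon^2/5\ge M^{-q}$ and $Ce^{-c\lambda M}\le\exp(-M^{q'})$, with $q'>0$ depending only on $r$ and $d$. At stage $k$ we choose $h$ so small that all the above estimates hold, $M\ge k$, and the event for the initialization has probability at least $1-1/k$. This defines $\sigma$ and the sequence of widths.
\end{proof}

\section{Technical Inequalities}

\subsection{Lipschitz Bounds}

\begin{lemma}\label{lem:smooth}
Suppose Assumptions \ref{ass:act} and \ref{ass:data} hold, and let $\|x\|\le1$.
\begin{enumerate}
\item[a)] The Hessian $\nabla^2g_w(x)$ is block diagonal, with norm at most $C(1+\|w\|_{\max})/\sqrt M$.
\item[b)] Let $1\le B\le M^{1/4}$ and $\|w\|\le B$. Then $|g_w(x)|\le CB$, and each of $\|\nabla g_w(x)-\nabla g_0(x)\|$, $\|\nabla^2F(w)-\cC\|$ and $\|\nabla^2\hF(w)-\hC\|$ is at most $CB^2/\sqrt M$.
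\item[c)] If $u$ is in the range of $Z^*$, then $|g_u(x)-Zu(x)|\le C\|u\|_{\max}\|u\|^2/\sqrt M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\tilde x=(x,\gamma)$. The nonzero parts of the $m$-th block of the Hessian are $M^{-1/2}\sigma'\tilde x$, its transpose, and $M^{-1/2}a_m\sigma''\tilde x\tilde x^\top$. This gives a).

Integrating a) gives the bound on $\nabla g_w-\nabla g_0$, and hence $\|\nabla g_w\|\le C$ and $|g_w|\le CB$. The rest of b) follows from $\nabla^2F=\E[\nabla g_w\nabla g_w^\top+(g_w-y)\nabla^2g_w]$ and its empirical version.

In c), the blocks of $u$ for two paired neurons have the form $(p,v)$ and $(p,-v)$, where $p$ is the output coordinate. With $z=\langle b_m^{(0)},x\rangle$ and $s=\langle v,\tilde x\rangle$, the pair contributes $M^{-1/2}$ times
\[
(\tau+p)\sigma(z+s)+(p-\tau)\sigma(z-s)=2p\,\sigma(z)+2\tau s\,\sigma'(z)+O(|s|^3+|p|s^2).
\]
The first two terms are its contribution to $Zu$. Summing the remainders proves c).
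\end{proof}

\subsection{Elementary and Operator Inequalities}

Let $\lambda=1/(\alpha T)$, $x\in[0,\kappa^2]$, $s\ge0$ and $0\le j\le T$. From $0\le(1-\alpha x)^j\le e^{-\alpha xj}\le(1+\alpha xj)^{-1}$ we get
\begin{equation}\label{eq:filter}
\max\{x,\lambda\}\le\Big(\alpha\sum_{i<T}(1-\alpha x)^i\Big)^{-1}\le x+\lambda,\qquad(1-\alpha x)^j(x+\lambda)^s\le C_s(j+1)^{-s}.
\end{equation}
For positive Hilbert--Schmidt operators $A,B$ of norm at most $\kappa^2$ and $s>0$,
\begin{equation}\label{eq:power}
\|A^s-B^s\|\le C_s\|A-B\|_{HS}^{\min\{s,1\}}.
\end{equation}
For $s\le1$ this follows from $\|A^s-B^s\|\le\|A-B\|^s$, which is \cite[Theorem X.1.1]{Bha97} extended by finite rank approximation. For $s>1$, expand $\|A^s-B^s\|_{HS}^2$ in eigenbases of $A$ and $B$, and use that $x^s$ is Lipschitz on $[0,\kappa^2]$. The L\"owner--Heinz inequality states that $0\preceq A\preceq B$ implies $A^s\preceq B^s$ for $s\in[0,1]$.

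\subsection{Concentration Inequalities}

\begin{proposition}[Bernstein Inequalities]\label{prop:conc}\leavevmode
\begin{enumerate}
\item[a)] \emph{\cite[Proposition 2]{CD07}} Let $W_1,\dots,W_n$ be i.i.d.\ in a separable Hilbert space, with $\|W_1\|\le L$ and $\E\|W_1\|^2\le v^2$. With probability at least $1-\delta$,
\[
\Big\|\frac1n\sum_iW_i-\E W_1\Big\|\le2\Big(\frac{2L}n+\frac v{\sqrt n}\Big)\log\frac2\delta .
\]
\item[b)] \emph{\cite[Theorem 7.3.1]{Tro15}} Let $S_i$ be finitely many independent centered symmetric matrices with $\|S_i\|\le L$ and $\sum_i\E S_i^2\preceq V$. For $t\ge\|V\|^{1/2}+L/3$,
\[
\mathbb P\Big(\Big\|\sum_iS_i\Big\|\ge t\Big)\le\frac{8\tr V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Lt/3}\Big).
\]
\end{enumerate}
\end{proposition}

\end{document}
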